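\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}[1]{\|#1\|_{nT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Short Proof of Consistency for Factor-Augmented Panel Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\citet{JW} showed that, in a nonparametric two-way panel model, the principal components and interactive fixed effects estimators converge to a variance-weighted average treatment effect when the number of factors grows. We give a short and elementary proof of their theorem. Both limits follow from one fact: subtracting the leading principal components from a linear combination of outcome and regressor asymptotically subtracts its conditional mean given the unobserved heterogeneity, uniformly in the coefficients. The proof of consistency needs only second moments, uses no smoothness, and allows any diverging number of factors that is $o(\min(n,T))$.
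\end{abstract}

\section{Introduction}

Estimated factors are a common way to control for unobserved heterogeneity in a panel with $n$ units and $T$ periods. Two leading methods are the principal components (PC) estimator of \citet{GHS} and the interactive fixed effects (IFE) estimator of \citet{Bai}. Both were designed for linear factor models. The main theorem of \citet[Theorem~3]{JW}, henceforth JW, determines their limit when no such model holds. It is an average of conditional regression slopes with variance weights, as in \citet{Angrist}.

JW's proof treats the two estimators separately, each under its own high-level assumptions. For the IFE estimator it follows \citet{FW}: it expands the profile objective function, bounds the remainder terms, and invokes a non-collinearity condition of the kind used by \citet{Bai} and \citet{MW}. The high-level assumptions are then verified through an intermediate list of conditions. That step uses a spectral norm bound from \citet{WSZ}, decay estimates for the singular values of smooth kernels from \citet{BS}, and laws of large numbers for mixing sequences and double arrays.\footnote{Our numbering and comparisons refer to the April 2026 version of JW. A revision dated December 2026 keeps the same high-level assumptions and places the proofs in a supplement. We have not seen that supplement or the revised low-level theorem. The revised introduction no longer appeals to smoothness, so we claim no priority for dropping that condition.}

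This paper gives one argument for both estimators. We show that the residual of $aY+bX$ from its leading principal components is close to $aY^\perp+bX^\perp$, uniformly in $(a,b)$, where $\perp$ denotes the deviation from the conditional mean. Removing principal components is thus asymptotically a linear operation, like partialling out controls in the Frisch-Waugh-Lovell theorem. The PC limit follows by substitution. The IFE limit follows from the normal equation for the slope, which becomes linear in the limit, so the objective function is never expanded.

To prove the uniform approximation, we replace the unknown function that generates the data by a step function. Its conditional mean matrix has exactly finite rank, and its residual matrix is handled by computing one fourth moment. The same replacement gives the law of large numbers that we need. The only outside results used, beyond elementary probability and linear algebra, are Davydov's covariance inequality and the density of step functions. JW's theorem also asserts that their high-level assumptions hold, and we obtain that assertion in a few lines at the end.

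The individual tools are known. Comparing a rank-constrained least squares fit with a low-rank competitor is standard, see e.g.\ \citet{BSW}, and \citet{LHZ} give sharp error bounds for the truncated singular value decomposition. JW use such a comparison for the single matrix $X$. Fourth-moment bounds for panel error matrices appear in \citet{Bai} and in \citet[Lemma~S.6]{FVW}. Step function approximation is routine in the theory of graph limits \citep{Lovasz}, and \citet[Theorem~2.10]{Chatterjee} shows that singular value thresholding estimates a graphon that is merely measurable. Our contribution is to combine these tools into the uniform approximation and to derive the whole theorem from it.

Section~\ref{sec:setup} recalls the estimand and the estimators, and Section~\ref{sec:results} states the results. Section~\ref{sec:discussion} records two by-products, and Section~\ref{sec:conclusions} sums up. The complete proof is in Appendix~\ref{app:proofs}.

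\emph{Notation.} As in JW, $\|\cdot\|$ and $\|\cdot\|_2$ denote the spectral and Frobenius norms. For $n\times T$ matrices we set
\[
\ip{A}{B}:=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^TA_{it}B_{it},\qquad \nn{A}:=\ip{A}{A}^{1/2}.
\]
All limits are taken as $m:=\min(n,T)\to\infty$, and ``wpa1'' means with probability approaching one.

\section{Estimand and estimators}
\label{sec:setup}

\subsection{Setup}

The scalar outcome and regressor are generated by
\begin{equation}
(Y_{it},X_{it})'=g(U_i,V_t,\varepsilon_{it}),
\label{eq:dgp}
\end{equation}
where $U_i$, $V_t$ and $\varepsilon_{it}$ are unobserved and take values in measurable spaces $\mathcal U$, $\mathcal V$ and $\mathcal E$, and $g$ is measurable on their product. JW define the estimand under identical distribution across $(i,t)$, see their Section~3.1 and Lemma~2. We keep this convention throughout: the law of $(U_i,V_t,\varepsilon_{it})$ is the same for all $(i,t)$. We do not assume that the sequences $U=(U_i)$ and $V=(V_t)$ are independent of each other.

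For $A=X$, $A=Y$, or any other integrable function of $(U_i,V_t,\varepsilon_{it})$, let
\[
A^\parallel_{it}:=\E(A_{it}\mid U_i,V_t),\qquad A^\perp_{it}:=A_{it}-A^\parallel_{it}.
\]
Symbols without subscripts denote $n\times T$ matrices. The estimand is
\begin{equation}
\beta^*:=\frac{\E(Y_{it}X_{it}^\perp)}{\E[(X_{it}^\perp)^2]}.
\label{eq:beta}
\end{equation}
By iterated expectations, $\beta^*$ averages the slopes of $Y_{it}$ on $X_{it}$ given $(U_i,V_t)$, with weights proportional to ${\rm Var}(X_{it}\mid U_i,V_t)$.

\subsection{The PC and IFE estimators}

Let $R=R_{nT}$ be the number of factors. A \emph{best rank-$R$ fit} of a matrix $A$ is any minimizer of $\nn{A-G}$ over $\rank(G)\le R$. One exists because the constraint set is closed. Let $\widehat{X^\perp}$ be $X$ minus a best rank-$R$ fit of $X$. The estimators are
\[
\widehat\beta_{\rm PC}=\frac{\ip{Y}{\widehat{X^\perp}}}{\nn{\widehat{X^\perp}}^2},
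\qquad
\widehat\beta_{\rm IFE}\in\argmin_{\beta\in\mathbb R}Q(\beta),
\]
where $Q(\beta):=\min_{\rank(G)\le R}\nn{Y-\beta X-G}$. Our results hold however ties are broken.

\section{Consistency results}
\label{sec:results}

\subsection{High-level assumptions}
\label{sec:high}

One quantity controls both estimators. Let $\delta_R$ be the smallest number such that, for all $a,b\in\mathbb R$ and every best rank-$R$ fit $G$ of $A=aY+bX$,
\begin{equation}
\nn{(A-G)-A^\perp}=\nn{G-A^\parallel}\le(|a|+|b|)\,\delta_R .
\label{eq:delta}
\end{equation}
Here $A^\parallel=aY^\parallel+bX^\parallel$ and $A^\perp=aY^\perp+bX^\perp$.\footnote{By homogeneity, $\delta_R$ is a maximum over the triples $(a,b,G)$ with $|a|+|b|=1$ and $G$ a best fit. As a function of $(X,Y)$, this set of triples is locally bounded and has a closed graph. Hence $\delta_R$ is upper semicontinuous in $(X,Y,X^\parallel,Y^\parallel)$, and is a random variable.}

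\begin{theorem}[\bf Consistency of both estimators]
\label{thm:high}
Suppose that, for some constant $c>0$,
\begin{enumerate}[(i)]
\item $\nn{X}$ and $\nn{Y}$ are $O_P(1)$, both $\nn{X^\perp}^2$ and $\ip{X}{X^\perp}$ equal $c+o_P(1)$, and both $\ip{Y}{X^\perp}$ and $\ip{X}{Y^\perp}$ equal $c\beta^*+o_P(1)$.
\item $\delta_R=o_P(1)$.
\end{enumerate}
Then both estimators exist wpa1 and converge in probability to $\beta^*$.
\end{theorem}

Condition (i) is a law of large numbers for second moments. Condition (ii) allows us to replace principal components residuals by population residuals. Its uniformity in $(a,b)$ matters because the IFE estimator takes principal components of $Y-\beta X$ at a random value of $\beta$.

\subsection{Low-level assumptions}
\label{sec:low}

JW's main theorem has two conclusions. The estimators are consistent, and the assumptions of their Theorems~1 and~2 hold. With $E:=Y-\beta^*X$, those assumptions are together the following.
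\begin{itemize}
\item[(J1)] $\ip{X^\perp}{E}$ and $\ip{X}{E^\perp}$ are $o_P(1)$, $\nn X$ and $\nn Y$ are $O_P(1)$, and $\nn{X^\perp}^2$ converges in probability to a positive constant.
\item[(J2)] $\min_{\rank(G)\le R}\nn{A^\parallel-G}^2=o_P(1)$ for $A=X$ and $A=E$.
\item[(J3)] $\min_{\rank(G)\le 2R}\nn{X-G}^2$ exceeds a positive constant wpa1.
\item[(J4)] $R\,\|A^\perp\|^2/(nT)=o_P(1)$ for $A=X$ and $A=E$.
\end{itemize}
The next theorem gives both conclusions.

\begin{theorem}[\bf Consistency in the nonparametric model]
\label{thm:low}
Let the data follow \eqref{eq:dgp}, let $\beta^*$ be given by \eqref{eq:beta}, and assume:
\begin{enumerate}[(i)]
\item The $U_i$ are i.i.d. The sequence $V$ is strictly stationary, with summable $\alpha$-mixing coefficients $\alpha_V(\tau)$.
\item The collection of all $\varepsilon_{it}$ is independent of $(U,V)$. Its rows $(\varepsilon_{it})_{t\ge1}$ are i.i.d.\ copies of a strictly stationary sequence with summable $\alpha$-mixing coefficients $\alpha_\varepsilon(\tau)$.
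\item $\E(X_{it}^2+Y_{it}^2)<\infty$ and $c:=\E[(X^\perp_{it})^2]>0$.
\item $R\to\infty$ and $R=o(m)$.
\end{enumerate}
Then the conditions of Theorem~\ref{thm:high} hold, so that
\[
\widehat\beta_{\rm PC}=\beta^*+o_P(1),\qquad \widehat\beta_{\rm IFE}=\beta^*+o_P(1).
\]
Moreover, {\rm (J1)--(J3)} hold. If also $\sup_{u,v}\E\|g(u,v,\varepsilon_{it})\|^4<\infty$ and $R=o(\sqrt m)$, then {\rm (J4)} holds.
\end{theorem}

Theorem~\ref{thm:low} contains Theorem~3 of JW. Conditions (i) and (ii) are their sampling assumptions. They impose the uniform fourth-moment bound and ${\rm Var}(X_{it}\mid U_i,V_t)>0$ almost surely, which imply (iii). They require $R\to\infty$ and $R=o(\min(\sqrt T,\sqrt n/(\log T)^2))$, which imply (iv) and $R=o(\sqrt m)$. Their assumptions on the dimension of the unobservables and the smoothness of the conditional means are not used.

Condition (iii) also covers designs with unbounded conditional means. An example is $X_{it}=U_iV_t+\varepsilon_{it}$ with independent standard normal variables, for which the uniform fourth-moment bound fails.

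Each half of condition (iv) has one role. Because $R\to\infty$, the conditional mean matrix of any fixed step function is eventually a competitor in the rank-$R$ problem. Because $R=o(m)$, a fit of that rank absorbs only a vanishing part of the noise.

\section{Discussion and Extensions}
\label{sec:discussion}

\subsection{Local minima}

The IFE profile objective can have several local minima \citep{MW}. Once a minimizer is known to exist, our proof uses only the normal equation
\begin{equation}
\ip{X}{Y-\widehat\beta X-\widehat G}=0,\qquad \widehat G\text{ a best rank-$R$ fit of }Y-\widehat\beta X .
\label{eq:normal}
\end{equation}
The resulting bound \eqref{eq:final} is the same for every solution. Under the conditions of Theorem~\ref{thm:low}, all solutions therefore converge to $\beta^*$, uniformly. This covers every fixed point of the usual algorithm that alternates between principal components and least squares. It also covers every local minimizer of $Q$, because $\nn{Y-\beta X-\widehat G}\ge Q(\beta)$ with equality at $\widehat\beta$.

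\subsection{Residualizing the outcome}

In their Remark~1, JW expect the PC limit to be unchanged if $Y$ is residualized as well. When $Y$ is residualized by its own best rank-$R$ fit, this follows from \eqref{eq:delta} with $(a,b)=(1,0)$. Under the conditions of Theorem~\ref{thm:low} the numerator becomes $\ip{Y^\perp}{X^\perp}+o_P(1)$, which converges to $c\beta^*$ by Lemma~\ref{lem:lln} below.

\section{Conclusions}
\label{sec:conclusions}

The PC and IFE estimators share a limit because a growing number of principal components acts on the span of $X$ and $Y$ like conditional expectation given $(U_i,V_t)$. Proving this directly gives JW's main theorem in full, and gives consistency under weaker conditions. The argument yields no convergence rate, since nothing is assumed about how fast step functions approximate $g$. We have also not addressed JW's separate results for fixed sequences $U$ and $V$.

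\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem[Angrist(1998)]{Angrist}
Angrist, J.~D. (1998). Estimating the labor market impact of voluntary military service using social security data on military applicants. \emph{Econometrica} 66, 249--288.

\bibitem[Bai(2009)]{Bai}
Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

\bibitem[Birman and Solomyak(1977)]{BS}
Birman, M.~S. and M.~Z. Solomyak (1977). Estimates of singular numbers of integral operators. \emph{Russian Mathematical Surveys} 32, 15--89.

\bibitem[Bunea et~al.(2011)]{BSW}
Bunea, F., Y. She, and M.~H. Wegkamp (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics} 39, 1282--1309.

\bibitem[Chatterjee(2015)]{Chatterjee}
Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43, 177--214.

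\bibitem[Fern\'andez-Val and Weidner(2016)]{FVW}
Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312. Supplement in arXiv:1311.7065.

\bibitem[Freeman and Weidner(2023)]{FW}
Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237, 105498.

\bibitem[Greenaway-McGrevy et~al.(2012)]{GHS}
Greenaway-McGrevy, R., C. Han, and D. Sul (2012). Asymptotic distribution of factor augmented estimators for panel regression. \emph{Journal of Econometrics} 169, 48--53.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Halmos(1950)]{Halmos}
Halmos, P.~R. (1950). \emph{Measure Theory}. Van Nostrand.

\bibitem[Juodis and Weidner(2026)]{JW}
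Juodis, A. and M. Weidner (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

\bibitem[Lov\'asz(2012)]{Lovasz}
Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.

\bibitem[Luo et~al.(2021)]{LHZ}
Luo, Y., R. Han, and A.~R. Zhang (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra and its Applications} 630, 225--240.

\bibitem[Moon and Weidner(2015)]{MW}
Moon, H.~R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.

\bibitem[Wang et~al.(2022)]{WSZ}
Wang, Y., L. Su, and Y. Zhang (2022). Low-rank panel quantile regression: Estimation and inference. arXiv preprint.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}
\label{app:proofs}

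\subsection{Proof for Section~\ref{sec:high}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:high}]
\textbf{The PC estimator.}
Taking $(a,b)=(0,1)$ in \eqref{eq:delta} gives $\nn{\widehat{X^\perp}-X^\perp}\le\delta_R=o_P(1)$. By (i) and the Cauchy--Schwarz inequality, the numerator of $\widehat\beta_{\rm PC}$ is $c\beta^*+o_P(1)$ and its denominator is $c+o_P(1)$.

\medskip\noindent\textbf{The IFE estimator.}
The function $Q$ is continuous, being the distance from $Y-\beta X$ to a fixed set. By \eqref{eq:delta},
\[
Q(\beta)\ge\nn{Y^\perp-\beta X^\perp}-(1+|\beta|)\,\delta_R .
\]
Since $\nn{X^\perp}>\delta_R$ wpa1, the right side diverges as $|\beta|\to\infty$, and a minimizer $\widehat\beta$ exists wpa1.

Let $\widehat G$ be a best rank-$R$ fit of $Y-\widehat\beta X$. Then $\widehat\beta$ minimizes the quadratic $\nn{Y-\beta X-\widehat G}^2$, so the normal equation \eqref{eq:normal} holds. Applying \eqref{eq:delta} to the residual in that equation gives
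\[
\bigl|\ip{X}{Y^\perp}-\widehat\beta\,\ip{X}{X^\perp}\bigr|\le(1+|\widehat\beta|)\,\nn{X}\,\delta_R .
\]
Hence $c\,|\widehat\beta-\beta^*|\le(1+|\widehat\beta|)\,\xi$, where
\[
\xi:=\nn{X}\,\delta_R+|\ip{X}{Y^\perp}-c\beta^*|+|\ip{X}{X^\perp}-c|=o_P(1).
\]
Using $|\widehat\beta|\le|\beta^*|+|\widehat\beta-\beta^*|$, we obtain
\begin{equation}
(c-\xi)\,|\widehat\beta-\beta^*|\le(1+|\beta^*|)\,\xi ,
\label{eq:final}
\end{equation}
which proves the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:low}}

Conditions (i) and (ii) of Theorem~\ref{thm:low} are in force throughout. An \emph{array} is a matrix with entries $A_{it}=f(U_i,V_t,\varepsilon_{it})$, for a measurable $f$ that does not depend on $i$, $t$, $n$ or $T$. If $A_{11}$ is integrable, then $A_{it}^\parallel=\int f(U_i,V_t,e)\,P_\varepsilon(de)$, where $P_\varepsilon$ is the law of $\varepsilon_{it}$. Thus $A^\parallel$ and $A^\perp$ are arrays too.

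A \emph{box array} is one whose $f$ is the indicator of a product $B_1\times B_2\times B_3$ of measurable sets. Its conditional mean matrix has rank at most one, since
\begin{equation}
A^\parallel_{it}=\mathbf 1(U_i\in B_1)\,\mathbf 1(V_t\in B_2)\,P_\varepsilon(B_3).
\label{eq:box}
\end{equation}
A \emph{step array} is a finite linear combination of box arrays. We use two textbook facts.
\begin{itemize}
\item \emph{Density of step functions.} Let $p\in\{1,2\}$ and $\eta>0$. For every array with $\E|A_{11}|^p<\infty$ there is a step array $S$ with $\E|A_{11}-S_{11}|^p\le\eta^p$. Indeed, simple functions are dense in $L^p$, and every set in the product $\sigma$-field can be approximated in measure by finite disjoint unions of boxes \citep[Section~13, Theorem~D]{Halmos}.
\item \emph{Davydov's inequality.} If $\alpha$ is the mixing coefficient between $\sigma(\zeta_1)$ and $\sigma(\zeta_2)$, then $|{\rm Cov}(\zeta_1,\zeta_2)|\le8\,\alpha^{1/2}(\E\zeta_1^4\,\E\zeta_2^4)^{1/4}$ whenever the fourth moments are finite \citep[Corollary~A.2]{HH}.
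\end{itemize}
For an $n\times T$ matrix $W$, define $q(W)\ge0$ by $q(W)^2:=\|WW'\|_2/(nT)$.

\begin{lemma}[\bf Noise bound]
\label{lem:noise}
\leavevmode
\begin{enumerate}[(a)]
\item For all $n\times T$ matrices $W$ and $D$,
\[
|\ip{W}{D}|\le\rank(D)^{1/4}\,q(W)\,\nn{D}.
\]
\item If $A$ is an array with $\sup_{u,v}\E f(u,v,\varepsilon_{it})^4<\infty$, for example a step array, then $\E\,q(A^\perp)^4=O(1/m)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
(a) Let $\Pi$ be the orthogonal projector onto the column space of $D$. Then $|\ip{W}{D}|=|\ip{\Pi W}{D}|\le\nn{\Pi W}\nn{D}$, and
\[
\|\Pi W\|_2^2={\rm Tr}(\Pi WW')\le\|\Pi\|_2\|WW'\|_2=\rank(D)^{1/2}\,nT\,q(W)^2 .
\]

(b) Write $W=A^\perp$ and take expectations conditional on $(U,V)$. The rows of $W$ are then independent. Each $W_{it}$ is a centered function of $\varepsilon_{it}$, with fourth moment at most a non-random constant $C$. In
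\[
\E\|WW'\|_2^2=\sum_{i,j}\E\Bigl(\sum_tW_{it}W_{jt}\Bigr)^2,
\]
each term with $i=j$ is at most $CT^2$. By independence and Davydov's inequality, each term with $i\ne j$ equals
\[
\sum_{s,t}\E(W_{is}W_{it})\,\E(W_{js}W_{jt})\le CT+64\,C\sum_{s\ne t}\alpha_\varepsilon(|s-t|)=O(T).
\]
The total is $O(nT^2+n^2T)$, uniformly in $(U,V)$. Divide by $(nT)^2$.
\end{proof}

\begin{lemma}[\bf Law of large numbers]
\label{lem:lln}
For every array with $\E|A_{11}|<\infty$, the average $\overline A:=(nT)^{-1}\sum_{i,t}A_{it}$ converges in probability to $\E A_{11}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lln}]
For any step array $S$ and all $n,T$, we have $\E|\overline A-\overline S|\le\E|A_{11}-S_{11}|$. By density and linearity it therefore suffices to treat a box array.

Lemma~\ref{lem:noise}, with $D$ the matrix of ones, gives $|\overline{A^\perp}|\le q(A^\perp)=o_P(1)$. By \eqref{eq:box}, $\overline{A^\parallel}$ is $P_\varepsilon(B_3)$ times the product of the sample frequencies of $U_i\in B_1$ and of $V_t\in B_2$. These frequencies have constant means, and their variances are at most $1/n$ and $(1+2\sum_{\tau\ge1}\alpha_V(\tau))/T$. Hence $\overline A$ converges in probability to a constant. Since $0\le\overline A\le1$ and $\E\overline A=\E A_{11}$, bounded convergence shows that this constant is $\E A_{11}$.
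\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:low}]
\textbf{Step 1: sample moments.}
By iterated expectations and \eqref{eq:beta},
\[
\E(X_{it}X^\perp_{it})=c,\qquad \E(X_{it}Y^\perp_{it})=\E(X^\perp_{it}Y^\perp_{it})=\E(Y_{it}X^\perp_{it})=c\beta^* .
\]
Entrywise products of $X$, $Y$, $X^\perp$ and $Y^\perp$ are integrable arrays. Lemma~\ref{lem:lln} thus gives condition (i) of Theorem~\ref{thm:high}.

\medskip\noindent\textbf{Step 2: the uniform approximation.}
Fix $\eta>0$. For $H\in\{X,Y\}$ choose a step array $S_H$ with $\E(H-S_H)_{11}^2\le\eta^2$, and put
\[
\rho_H:=2\nn{H-S_H}+2(2R)^{1/4}q(S_H^\perp)+\nn{(H-S_H)^\parallel}.
\]
Every array satisfies $\E\nn{A}^2=\E A_{11}^2$. Jensen's inequality and Lemma~\ref{lem:noise}(b) therefore give
\[
\E\rho_H\le3\eta+O\bigl((R/m)^{1/4}\bigr)=3\eta+o(1).
\]

Take $n,T$ so large that $R$ is at least the total number of boxes in $S_X$ and $S_Y$. For any $a,b$, let $A=aY+bX$ and $S=aS_Y+bS_X$, let $G$ be a best rank-$R$ fit of $A$, and put $D=G-S^\parallel$. By \eqref{eq:box}, $\rank(S^\parallel)\le R$. It follows that $\rank(D)\le2R$ and that
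\[
\nn{A-S^\parallel-D}^2=\nn{A-G}^2\le\nn{A-S^\parallel}^2 .
\]
Expanding the square on the left,
\[
\nn{D}^2\le2\ip{A-S^\parallel}{D}=2\ip{A-S}{D}+2a\ip{S_Y^\perp}{D}+2b\ip{S_X^\perp}{D}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:noise}(a) now give
\[
\nn{D}\le2\nn{A-S}+2(2R)^{1/4}\bigl(|a|\,q(S_Y^\perp)+|b|\,q(S_X^\perp)\bigr).
\]
Since $G-A^\parallel=D-(A-S)^\parallel$, the triangle inequality yields
\[
\nn{G-A^\parallel}\le|a|\,\rho_Y+|b|\,\rho_X .
\]
Thus $\delta_R\le\rho_X+\rho_Y$ and $\limsup\E\delta_R\le6\eta$. As $\eta$ was arbitrary, $\delta_R=o_P(1)$. Theorem~\ref{thm:high} applies, and both estimators are consistent.

\medskip\noindent\textbf{Step 3: conditions (J1)--(J4).}
Condition (J1) follows from Step~1, because $E=Y-\beta^*X$. For (J2), take $G$ to be a best rank-$R$ fit of $A$ and use \eqref{eq:delta}. For (J3), the sequence $2R$ also satisfies (iv), so Step~2 gives $\delta_{2R}=o_P(1)$, and
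\[
\min_{\rank(G)\le2R}\nn{X-G}\ge\nn{X^\perp}-\delta_{2R}=\sqrt c+o_P(1).
\]
Under the two additional assumptions, Lemma~\ref{lem:noise}(b) applies to $A=X$ and $A=E$ themselves. Since $\|W\|^2=\|WW'\|\le\|WW'\|_2$ for every matrix $W$,
\[
\frac{R}{nT}\,\|A^\perp\|^2\le R\,q(A^\perp)^2=O_P(R/\sqrt m)=o_P(1),
\]
which is (J4).
\end{proof}

\end{document}
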